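# On the limits of generalized expectation-based estimation from $k$-wise independent high-dimensional data

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines which expectations $H_p(f)=p^{-1}\operatorname{tr}f(\Sigma_p)$ of a population spectral distribution can be estimated when centered real Gaussian observations are only $2m$-wise independent. The dimension is proportional to the sample size $n$, the population eigenvalues lie in a fixed interval $[a,b]\subset(0,\infty)$, and $f$ is continuous and nonconstant. The minimax error has order $n^{-1}$ if $f$ is a polynomial of degree at most $m$, and order $n^{-1/2}$ if $f$ is a polynomial of degree $m+1$. For every other $f$ it stays bounded away from zero. The lower bounds hold even for exchangeable martingale difference arrays. In a continuous parametric family of positive densities on $[a,b]$, consistent estimation is possible only if the first $m+1$ moments identify the parameter locally.

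**Keywords** Large sample covariance matrix · Population spectral distribution · Generalized expectation estimation · $k$-wise independence · Minimax lower bound

## 1 Introduction

Let $\mathbf x_1,\dots,\mathbf x_n$ be centered random vectors in $\mathbb R^p$ that share a covariance matrix $\Sigma_p$, where $p$ is comparable to $n$. The population spectral distribution (PSD) $H_p$ puts mass $1/p$ at each eigenvalue of $\Sigma_p$. We are interested in its generalized expectations
$$H_p(f)=\int f(t)\,\mathrm dH_p(t).$$

Much is known for independent observations. Mestre (2008) estimates population eigenvalues by contour integration, and Bai et al. (2010) and Kong and Valiant (2017) recover the PSD from its moments. Li and Yao (2015) replace the monomials by analytic test functions such as $\sin t$. Their generalized expectation estimator (GEE) converges at rate $1/n$ and is designed for parameters that moments do not identify. Deitmar (2025) obtains the rate $n^{\varepsilon-1}$ nonparametrically for functions holomorphic on a large enough domain, and Koltchinskii (2024) treats smooth functions in Gaussian models.

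Li and Yao (2015, Sect. 5) apply the GEE to stock returns. They note that returns are uncorrelated but dependent in time, and suggest that the method applies beyond independent data. Limiting spectra are indeed available under structured forms of dependence (Yaskov, 2014; Liu et al., 2015). We ask how far any estimator can go without such structure. We grant much more than uncorrelatedness: each observation is exactly Gaussian, and any $k$ of them are independent.

Limited independence is known to break classical limit theorems (Bradley and Pruss, 2009). Failure of a limit theorem, however, only rules out the procedures built on it. Moreover, in fixed dimension pairwise independence already gives a $\sqrt n$-consistent estimator of $\Sigma_p$. We know of no minimax bounds for the PSD under limited independence.

For even $k=2m$ and a spectrum in a fixed compact subinterval of $(0,\infty)$, we find the minimax order for every continuous $f$. The first $m$ moments keep the rate $1/n$, one more moment is estimable at rate $n^{-1/2}$, and no expectation outside their span is uniformly consistently estimable. Thus the extension from moments to general test functions is lost entirely, however large the fixed number $m$ is.

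Section 2 introduces the estimators and Sect. 3 states the minimax results. Parametric models are discussed in Sect. 4. All proofs are in the last section.

## 2 Moment estimation under limited independence

Write $\gamma_l=p^{-1}\operatorname{tr}\Sigma_p^l$ and
$$\Pi_l(\mathbf x_1,\dots,\mathbf x_l)=(\mathbf x_1'\mathbf x_2)(\mathbf x_2'\mathbf x_3)\cdots(\mathbf x_l'\mathbf x_1),\qquad \Pi_1(\mathbf x)=|\mathbf x|^2 .$$
Let "ave" denote the average over ordered tuples of distinct indices. Following Li et al. (2014) and Kong and Valiant (2017), put
$$\widehat\gamma_l=\frac1p\operatorname{ave}\,\Pi_l(\mathbf x_{i_1},\dots,\mathbf x_{i_l}).$$
Each term of $\widehat\gamma_l^2$ involves at most $2l$ observations. Hence $2m$-wise independence controls this estimator for $l\le m$.

One further moment can be reached with a kernel of order $m$:
$$\widetilde\gamma_{m+1}=\frac1{2p}\operatorname{ave}\,\big(|\mathbf x_{i_1}|^2-p\widehat\gamma_1\big)\,\Pi_m(\mathbf x_{i_1},\dots,\mathbf x_{i_m}).$$
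For $m=1$ this is the empirical form of the Gaussian identity $\operatorname{Var}|\mathbf x|^2=2\operatorname{tr}\Sigma_p^2$.

## 3 Minimax properties

We use the following assumptions.

**Assumption (a).** $n\to\infty$ and $c_n=p/n\to c\in(0,\infty)$.

**Assumption (b$_k$).** $\mathbf x_j=\Sigma_p^{1/2}\mathbf w_j$, where any $k$ of the vectors $\mathbf w_1,\dots,\mathbf w_n$ are independent $N(0,I_p)$. Their joint law is otherwise unknown and may depend on $n$.

**Assumption (c).** The eigenvalues of $\Sigma_p$ lie in a fixed interval $[a,b]$, $0<a<b<\infty$.

For a continuous function $f:[a,b]\to\mathbb R$, define
$$R_n(f,k)=\inf_{\widehat H}\,\sup\,\mathrm E\,|\widehat H-H_p(f)|.$$
The infimum is over all estimators, and the supremum is over all models satisfying (b$_k$) and (c). We set $\deg f=\infty$ if $f$ is not a polynomial on $[a,b]$.

**Theorem 1** *Under* (a), (b$_{2m}$) *and* (c), *with $m\ge1$ fixed, we have uniformly over the models*
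$$\mathrm E|\widehat\gamma_l-\gamma_l|=O(n^{-1})\quad(1\le l\le m),\qquad \mathrm E|\widetilde\gamma_{m+1}-\gamma_{m+1}|=O(n^{-1/2}).$$

**Theorem 2** *Assume* (a). *Fix integers $k\ge1$ and $d>k/2$, and a continuous $f$ with $\deg f\ge d$. There is $\eta>0$ such that, for large $n$ and every estimator $\widehat H$, some model satisfying* (b$_k$) *and* (c) *has*
$$\mathrm P\Big(|\widehat H-H_p(f)|\ge\eta\min\{1,\,n^{(2d-k)/4-1}\}\Big)\ge\eta .$$
*In this model the law of the observations is invariant under permutations and individual sign changes. In particular, they form a stationary martingale difference sequence of length $n$.*

For even $k$ the two theorems match.

**Theorem 3** *Assume* (a). *For fixed $m\ge1$ and nonconstant continuous $f$,*
$$R_n(f,2m)\asymp\begin{cases}n^{-1},&\deg f\le m,\\ n^{-1/2},&\deg f=m+1,\\ 1,&m+2\le\deg f\le\infty .\end{cases}$$
*If $f$ is not a polynomial, then $R_n(f,k_n)\to0$ if and only if $k_n\to\infty$.*

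For example, the GEE estimates $H_p(\sin)$ at rate $1/n$ from independent data, while no procedure is uniformly consistent for it under $k$-wise independence with $k$ fixed.

For odd $k=2m+1$ our result is less complete. Theorem 2 gives the lower bounds $n^{-3/4}$, $n^{-1/4}$ and $1$ for $\deg f=m+1$, $\deg f=m+2$ and $\deg f\ge m+3$, respectively. We do not determine the exact order in the first two cases. It does follow, for every fixed $k$, that $R_n(f,k)=O(1/n)$ if and only if $\deg f\le k/2$.

## 4 Application to parametric models

The obstruction is present near every PSD whose density is bounded above and below.

**Theorem 4** *Assume* (a), *and fix $m\ge1$ and $\kappa\in(0,1)$. There is $\varepsilon=\varepsilon(a,b,c,m,\kappa)>0$ with the following property. Let $H_0,H_1$ be probability distributions on $[a,b]$ with the same first $m+1$ moments, and with densities satisfying*
$$\kappa\le h_0\le1/\kappa,\qquad\|h_1-h_0\|_\infty\le\varepsilon .$$
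*Then there are PSDs $H_{p,i}\to H_i$, $i=0,1$, such that the worst-case error probability of every test between $H_{p,0}$ and $H_{p,1}$, under* (b$_{2m}$) *and* (c), *is bounded away from zero.*

Consider a family $\{H(\theta):\theta\in\Theta\}$, with $\Theta\subset\mathbb R^q$ open, whose densities $h(t|\theta)$ are positive and continuous on $[a,b]\times\Theta$. Let $\boldsymbol\gamma(\theta)$ be the vector of the first $m+1$ moments. Call an estimator *consistent* if it converges in probability to $\theta$ along every sequence of models satisfying (a), (b$_{2m}$), (c) and $H_p\to H(\theta)$.

**Corollary 1** (i) *If $\boldsymbol\gamma$ is injective with a continuous inverse, a consistent estimator exists.* (ii) *If a consistent estimator exists, then $\boldsymbol\gamma$ is locally injective. In particular, $q\le m+1$.*

As an example, let $L_3(u)=(5u^3-3u)/2$ and
$$h(t|\theta)=\tfrac12\{1+\theta L_3(t-2)\},\qquad 1\le t\le3,\quad|\theta|<1 .$$
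The first two moments do not depend on $\theta$, and the third is $10+2\theta/35$. So $\theta$ can be estimated consistently from 4-wise independent data, but not from pairwise independent data.

These results do not show that the stock return analysis of Li and Yao (2015) is wrong. Their inverse cubic density lies outside (c), and our examples are not proposed as models of returns. They show that uncorrelatedness, even strengthened to (b$_k$) and the martingale difference property, cannot by itself justify the method.

## 5 Proofs

The lower bound has two parts. First, suppose a rotation-invariant noise matrix has bounded spectrum and nearly the right low-order traces. We show that it can occur, with probability bounded below, inside an exactly $k$-wise independent Gaussian law (Lemma 4). Second, we build two such noise matrices, each containing the other hypothesis's covariance as a factor, so that the resulting data have the same law (Lemma 5).

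Constants never depend on $n$, and $n$ is assumed large.

### 5.1 Lemmas

The first lemma repairs small errors in $k$-dimensional marginals. This problem goes back to Alon et al. (2003); see Rubinfeld and Xie (2013) for larger alphabets. We use the duality and hypercontractivity argument of O'Donnell and Zhao (2018) on the discrete cube, and transfer it to $\mathbb R^p$ by the usual two-copy symmetrization.

**Lemma 1** *Let $x_1,\dots,x_n$ be i.i.d. random vectors and $g$ a bounded symmetric function of $k$ arguments. Put $[g]=n^{k/2}\|g\|_2+n^{(k-1)/2}\|g\|_\infty$. There is a function $\beta(x_1,\dots,x_n)$ with $\|\beta\|_\infty\le C_k[g]$ and $\mathrm E(\beta\mid x_J)=g(x_J)$ for every index set $J$ of size $k$.*

*Proof* Assume $[g]=1$. Write the Hoeffding decomposition as $g(x_J)=\sum_{I\subset J}g_{|I|}(x_I)$. Each $g_j$ has mean zero in each argument, and $\|g_j\|_s\le2^j\|g\|_s$ for $s=2,\infty$.

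Represent $x_i=x_i^{\epsilon_i}$, where the $x_i^{\pm}$ are i.i.d. copies and the $\epsilon_i$ are independent uniform signs. With $\epsilon^I=\prod_{i\in I}\epsilon_i$, put
$$z_I=\sum_{e\in\{\pm1\}^I}e^I g_{|I|}(x_I^{e}),\qquad Y=\sum_{|I|\le k}z_I^2,\qquad A_J=\sum_{I\subset J}z_I\epsilon^I .$$
In $z_I\epsilon^I$, every term except $g_{|I|}(x_I)$ contains an unselected copy. Hence $\mathrm E(A_J\mid x_J)=g(x_J)$.

A polynomial $F$ of degree at most $k$ on $\{\pm1\}^n$ satisfies $\|F\|_2\le \mathrm e^k\|F\|_1$ (O'Donnell, 2014, Theorem 9.22). By the Hahn–Banach theorem, given all $x_i^\pm$, there is a function $\zeta(\epsilon)$ with $\|\zeta\|_\infty\le \mathrm e^kY^{1/2}$ whose Fourier coefficients of order at most $k$ are the $z_I$. Take the one of least $L^2$ norm, which is a measurable choice. For $t>0$ define
$$\beta_1=\mathrm E\{\zeta(\epsilon)1_{Y\le t}\mid x_1,\dots,x_n\}.$$
Then $\|\beta_1\|_\infty\le \mathrm e^k\sqrt t$. Averaging over the signs outside $J$ gives
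$$\mathrm E(\beta_1\mid x_J)=g(x_J)-g^*(x_J),\qquad g^*(x_J)=\mathrm E(A_J1_{Y>t}\mid x_J).$$
The function $g^*$ is symmetric and is the same for all $J$.

Only $O(n^{k-1})$ of the sets $I$ meet $J$, so
$$\mathrm E(Y\mid x_J^\pm,\epsilon_J)\le C_k(n^k\|g\|_2^2+n^{k-1}\|g\|_\infty^2)\le C_k .$$
Since $A_J$ is a function of $(x_J^\pm,\epsilon_J)$, Markov's inequality gives $\|g^*\|_s\le C_kt^{-1}\|g\|_s$ for $s=2,\infty$. Choose $t=t(k)$ so that $[g^*]\le1/2$. Repeat the construction with $g^*$, and sum the resulting geometric series. □

Let $\mathcal K_r(I)\subset\mathbb R^r$ be the set of vectors of the first $r$ moments of probability measures on a compact interval $I$. A measure with infinite support gives an interior point. Otherwise a supporting hyperplane would give a nonzero nonnegative polynomial with integral zero.

**Lemma 2** *Let $\mathcal C$ be a compact subset of the interior of $\mathcal K_r(I)$. For large $N$, every $v\in\mathcal C$ equals $(N^{-1}\sum_j\lambda_j^l)_{l\le r}$ for some $\lambda\in I^N$, which can be chosen measurably in $v$.*

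*Proof* Fix distinct interior points $t_1,\dots,t_r$ of $I$, and let $v_0$ be the moment vector of the uniform law on them. For a small $\delta$ depending only on $\mathcal C$, we have $v=\delta v_0+(1-\delta)v_1$ with $v_1\in\mathcal K_r(I)$. Take $\lfloor\delta N/r\rfloor$ copies of each $t_j$. Put the remaining points at equally spaced quantiles of a measure representing $v_1$.

The power sums are then $Nv+O(1)$, uniformly in $v$. The map $(t_j)\mapsto(\sum_jt_j^l)_{l\le r}$ has an invertible Jacobian of Vandermonde type, so moving the $t_j$ by $O(1/N)$ removes the error. The lexicographically least solution is measurable. □

Now fix $k$ and $d>k/2$, and put
$$\Delta=\min\{n,n^{(2d-k)/4}\},\qquad N=\min(n,p),\qquad M=(1+\sqrt c)^2+1 .$$
For a $p\times n$ matrix $W$, let $\lambda(W)$ be the $N$ squared singular values of $W/\sqrt n$, and let $\xi=(W'W-pI_n)/\sqrt n$.

Denote by $P_\lambda$ the law of $W$ that has the prescribed $\lambda$ and is *bi-invariant*, that is, invariant under left and right orthogonal multiplication. Write $P_\pi=\int P_\lambda\,\mathrm d\pi(\lambda)$. The standard Gaussian law is $P=P_{\pi_G}$, where $\pi_G$ is its law of $\lambda(W)$.

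Let $\mu_l$ be the $l$-th moment of the Marčenko–Pastur law with ratio $c_n$, and put $y_l=\sum_j\lambda_j^l-p\mu_l$. For $K\ge1$ define
$$\mathcal L(K)=\{\lambda\in[0,2M]^N:\ |y_l|\le K\ (l<d),\quad |y_l|\le K\Delta\ (d\le l\le2d)\}.$$
For $l>2d$ we have $l\ge k+2$ and $y_l=O(n)$. Thus, on $\mathcal L(K)$,
$$n^{-l/2}y_l=\begin{cases}O(n^{-1/2}),&l<d,\\ O(n^{-k/4}),&d\le l\le2d,\\ O(n^{-k/2}),&l>2d.\end{cases}\tag{1}$$
The monomial $y^\alpha=\prod_l y_l^{\alpha_l}$ is given the weight $\|\alpha\|=\sum_l l\alpha_l$. For a symmetric matrix $\xi$ of any size, put $\phi(\xi)=\exp\{-\operatorname{tr}\xi^2/(4c_n)\}$.

**Lemma 3** *Fix $j$, $K$ and $D$. For $\lambda\in\mathcal L(K)$, the upper left $j\times j$ corner of $\xi$ has under $P_\lambda$ a density*
$$r_\lambda(\xi)=\phi(\xi)\sum_{\alpha\in\mathcal A}n^{-\|\alpha\|/2}y^\alpha q_\alpha(\xi)+O(n^{-D}),\tag{2}$$
*uniformly in $\lambda$ and $\xi$. Here $\mathcal A$ is a fixed finite set. The polynomials $q_\alpha$ do not depend on $\lambda$, and their degrees and coefficients are bounded in $n$. Moreover $q_0=\varkappa_n+O(n^{-1/2})$ coefficientwise, where the constants $\varkappa_n$ have a positive limit.*

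*Proof* Pad $\lambda$ with zeros to length $n$ and let $\Lambda=\operatorname{diag}(\lambda)$. Let $Z$ be an $n\times j$ standard Gaussian matrix, and put
$$\Xi_0=(Z'Z-nI)/\sqrt n,\qquad \Xi_1=(Z'\Lambda Z-pI)/\sqrt n .$$
We have $Z=O(Z'Z)^{1/2}$, where $O$ is a uniform frame independent of $Z'Z$. This gives a weakly continuous version of the conditional law of $\Xi_1$ given $\Xi_0$. At $\Xi_0=0$ it is the law of the corner.

At symmetric matrices $(S_0,S_1)$, the joint characteristic function is
$$\chi=\exp\Big\{\sum_{i=1}^n\Psi\Big(\frac{S_0+\lambda_iS_1}{\sqrt n}\Big)+\frac{\mathrm iy_1\operatorname{tr}S_1}{\sqrt n}\Big\},\qquad \Psi(A)=-\tfrac12\operatorname{tr}\log(I-2\mathrm iA)-\mathrm i\operatorname{tr}A .$$
Let $R^2=\operatorname{tr}S_0^2+\operatorname{tr}S_1^2$. By (1), the empirical mean and variance of $\lambda_1,\dots,\lambda_n$ both tend to $c$. So the numbers $\operatorname{tr}(S_0+\lambda_iS_1)^2$, which are all $O(R^2)$, have average at least a constant times $R^2$. A fixed proportion of them is therefore at least a constant times $R^2$. Since $|\mathrm e^{\Psi(A)}|\le(1+4\operatorname{tr}A^2)^{-1/4}$, we get
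$$|\chi|\le(1+\delta R^2/n)^{-\delta n}$$
for some $\delta>0$. Thus the joint density is continuous, and the region $R>\log n$ contributes less than any power of $1/n$ to its Fourier inversion.

For $R\le\log n$, expand $\Psi(A)=\sum_{l\ge2}(2\mathrm i)^l\operatorname{tr}A^l/(2l)$ to a large order $L$, and substitute $\sum_i\lambda_i^l=p\mu_l+y_l$. As $\mu_1=1$ and $\mu_2=1+c_n$, the exponent becomes
$$-\operatorname{tr}(S_0+c_nS_1)^2-c_n\operatorname{tr}S_1^2+n^{-1/2}A_0+\sum_{l=1}^Ln^{-l/2}y_lA_l+O(n^{-D}).$$
The $A_l$ are polynomials in $(S_0,S_1)$ with bounded degrees and coefficients, and they do not depend on $\lambda$. By (1), the terms after the first two are $O(n^{-1/5})$. We expand their exponential to a large fixed order and invert the Fourier transform at $(0,\xi)$.

The leading Gaussian factor inverts to a constant multiple of $\phi(\xi)$, the constant having a positive limit. A polynomial times this factor inverts to a polynomial times $\phi(\xi)$. Finally we divide by the density of $\Xi_0$ at $0$, which does not depend on $\lambda$ and has a positive limit by the same argument with $S_1=0$. By continuity, the quotient is the density of the conditional law above. □

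Let $\mathcal G=\{W:\max_{i,j\le n}\xi_{ij}^2\le8c(k+3)\log n\}$.

**Lemma 4** *Fix $K$. Then $P_\lambda(\mathcal G)\to1$ uniformly on $\mathcal L(K)$. There is $\eta>0$ such that, for every measure $\pi$ on $\mathcal L(K)$ of mass at most one, some probability law $Q$ with $k$-wise independent $N(0,I_p)$ columns satisfies*
$$Q\ge\eta\,1_{\mathcal G}P_\pi .$$
*The law $Q$ can be taken invariant under permutations and sign changes of the columns.*

*Proof* **Step 1: cancelling the monomials of low weight.** Let $v(\lambda)$ be the vector of all monomials $y^\alpha$ of weight less than $2d$, including the constant.

The vector $(p/N)(\mu_l)_{l\le2d}$ converges to the moment vector of the normalized continuous part of the Marčenko–Pastur law. This is an interior point of $\mathcal K_{2d}([0,M])$. Since $\Delta\le n$, Lemma 2 gives a fixed $\delta\in(0,1)$ and a measurable map $\lambda\mapsto\lambda^-$ of $\mathcal L(K)$ into itself with
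$$y_l(\lambda^-)=y_l(\lambda)\quad(l<d),\qquad y_l(\lambda^-)=-\delta y_l(\lambda)\quad(d\le l\le2d).$$
Let $\pi^-$ be the image of $\pi$. A monomial of weight less than $2d$ has at most one factor $y_l$ with $l\ge d$. If it has one, its integral against $\pi+\delta^{-1}\pi^-$ is zero. If it has none, it is bounded. Therefore
$$\bar v=\int v\,\mathrm d(\pi+\delta^{-1}\pi^-)=O(1).$$

Under $\pi_G$, the largest $\lambda_j$ tends to $(1+\sqrt c)^2$ in probability (Bai and Silverstein, 2010, Chap. 5), and $(y_1,\dots,y_{2d})$ has a Gaussian limit (Bai and Silverstein, 2004, Theorem 1.1). By the covariance formula of that theorem, the limiting variance of $\sum_jF(\lambda_j)$ is $\frac12\sum_{i\ge1}iF_i^2$, where the $F_i$ are the cosine coefficients of $F(1+c+2\sqrt c\cos\vartheta)$. This is positive for every nonconstant polynomial $F$, so the Gaussian limit is nondegenerate.

Let $\mathcal L_0=\{\lambda\in[0,2M]^N:|y_l|\le1,\ l\le2d\}$. It follows that $\pi_G(\mathcal L_0)$ has a positive limit and that $\Gamma=\int_{\mathcal L_0}vv'\,\mathrm d\pi_G$ has a positive definite limit. Hence $u=1_{\mathcal L_0}v'\Gamma^{-1}\bar v$ is bounded. The signed measure
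$$\sigma=\pi+\delta^{-1}\pi^--u\,\pi_G$$
is carried by $\mathcal L(K)$, has bounded total variation, and annihilates all monomials of weight less than $2d$.

**Step 2: the remaining monomials.** On $\mathcal L(K)$,
$$n^{-\|\alpha\|/2}y^\alpha=O(n^{-k/2})\qquad\text{if }\|\alpha\|\ge2d.\tag{3}$$
This follows from (1) if $y^\alpha$ has a factor $y_l$ with $l>2d$, or two factors with $l\ge d$. Otherwise $y^\alpha=O(\Delta)$, and $\Delta n^{-d}\le\Delta^2n^{-d}\le n^{-k/2}$.

Let $\mathcal W$ be the set of $k\times k$ corners whose entries obey the bound defining $\mathcal G$. On $\mathcal W$ we have $\phi\ge n^{-C_k}$. Apply Lemma 3 with $D$ large in terms of $k$. By Step 1 and (3), the corner density $r_\sigma$ of $P_\sigma$ satisfies
$$|r_\sigma(\xi)|\le Cn^{-k/2}(1+\|\xi\|)^C\phi(\xi),\qquad\xi\in\mathcal W.\tag{4}$$
By (1) and (2), $r_\lambda\ge\phi/C$ on $\mathcal W$. So the corner density $r_G$ of $P$ satisfies
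$$r_G\ge\int_{\mathcal L_0}r_\lambda\,\mathrm d\pi_G\ge\phi/C\qquad\text{on }\mathcal W.\tag{5}$$

**Step 3: truncation.** Suppose the corner lies in $\mathcal W$ but $W\notin\mathcal G$. Then one of at most $n^2$ other entries is too large. By exchangeability, we may place this entry in the $(k+2)\times(k+2)$ corner.

Integrate (2), with $j=k+2$, over the additional entries. The function $\phi$ factorizes over the entries. The Gaussian tail of the large entry contributes at most $n^{-k-3}$, including all polynomial factors. All entries are $O(\sqrt n)$ surely, so the remainder in (2) integrates to $O(n^{C_k-D})$. For $D$ large, the corner density of $1_{\mathcal G^c}P_\lambda$ is thus at most $n^{-k}\phi$ on $\mathcal W$. The same union bound with $j=2$ shows that $P_\lambda(\mathcal G^c)\to0$.

Consequently the corner density $r^*$ of $1_{\mathcal G}P_\sigma$ vanishes off $\mathcal W$ and satisfies (4) on $\mathcal W$.

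**Step 4: exact independence.** Both $1_{\mathcal G}P_\sigma$ and $P$ are exchangeable in the columns and invariant under left rotations. Left rotations act transitively on $k$-tuples with a given Gram matrix. Hence every $k$-column marginal of $1_{\mathcal G}P_\sigma$ has the symmetric density $g=r^*/r_G$ with respect to the Gaussian product law. By (4) and (5),
$$\|g\|_2^2=\int (r^*)^2/r_G=O(n^{-k}),\qquad\|g\|_\infty=O(n^{-k/2}\log^Cn).$$
So $[g]=O(1)$. Lemma 1 gives a uniformly bounded $\beta$ such that $\beta P$ and $1_{\mathcal G}P_\sigma$ have the same $k$-column marginals. Put
$$Q=(1-\eta\beta)P+\eta1_{\mathcal G}P_\sigma=\{1-\eta\beta-\eta1_{\mathcal G}u(\lambda(W))\}P+\eta1_{\mathcal G}(P_\pi+\delta^{-1}P_{\pi^-}).$$
The first expression shows that the $k$-column marginals of $Q$ are those of $P$, and in particular that its mass is one. The second shows that $Q\ge\eta1_{\mathcal G}P_\pi\ge0$ for a small fixed $\eta$. Averaging over permutations and sign changes preserves both properties. □

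The *overlap* of two laws $\mathbb P_0,\mathbb P_1$ is the mass of $\mathbb P_0\wedge\mathbb P_1$. It bounds from below the sum of the two error probabilities of any test between them.

**Lemma 5** *There is $\rho=\rho(c,d)\in(0,1/2]$ with the following property. Let $T_0,T_1$ be diagonal $p\times p$ matrices with diagonal entries in $[1-\rho,1+\rho]$ and*
$$\operatorname{tr}T_0^l-\operatorname{tr}T_1^l=\begin{cases}O(1),&l<d,\\ O(\Delta),&d\le l\le2d.\end{cases}\tag{6}$$
*Then there are laws $Q_0,Q_1$, with the independence and invariance properties in Lemma 4, such that the laws of $UT_i^{1/2}W$, $i=0,1$, have overlap bounded away from zero. Here $W\sim Q_i$, and $U$ is an independent Haar orthogonal matrix.*

*Moreover, for some $\rho_0=\rho_0(d)>0$, one can take $\rho=\rho_0\sqrt c$ whenever $c\le\rho_0$.*

*Proof* Write $m_l(T)=p^{-1}\operatorname{tr}T^l$. Let $F_l(T,B)$ be the $l$-th moment of the product of two free variables having the spectral distributions of $T$ and $B$. It equals $m_1(T)^lm_l(B)$ plus a polynomial in $m_i(T)$, $i\le l$, and $m_i(B)$, $i<l$ (Nica and Speicher, 2006, Lecture 14). For diagonal $T,B$ of bounded norm and a Haar orthogonal $V$,
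$$\mathrm E\{\operatorname{tr}(TVBV')^l-pF_l(T,B)\}^2=O(1).\tag{7}$$
Indeed, by the Weingarten expansion (Collins and Śniady, 2006), $p^{-1}\mathrm E\operatorname{tr}(TVBV')^l$ is a polynomial in the $m_i(T)$ and $m_i(B)$ whose coefficients are within $O(1/p)$ of those of $F_l$. The trace is $O(\sqrt p)$-Lipschitz in $V$, so the Poincaré inequality on $SO(p)$, whose constant is $O(1/p)$, bounds its variance. Since $B$ is diagonal, $O(p)$ and $SO(p)$ give the same law.

We first find a diagonal $B$, with entries in $[0,M]$ and rank at most $N$, such that
$$F_l(T_1,B)=\mu_l,\qquad l\le2d.\tag{8}$$
This is a triangular system for the $m_l(B)$. Its solution is continuous in $c_n$ and the moments of $T_1$, and equals $(\mu_l)$ when $T_1=I$. For small $\rho$, the solution multiplied by $p/N$ therefore stays in a compact subset of the interior of $\mathcal K_{2d}([0,M])$. Lemma 2 then gives $B$.

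For small $c$ we rescale. Put $s=\sqrt{c_n}$, $T_1=I+s\widetilde T$ and $B=I+s\widetilde B$. For free variables, (8) says that $\widetilde T+\widetilde B+s\widetilde T\widetilde B$ has the first $2d$ moments of $(t-1)/s$, with $t$ Marčenko–Pastur distributed. This system is triangular in the moments of $\widetilde B$. Its coefficients are continuous in $s\ge0$ and in the moments of $\widetilde T$. At $s=0$, $\widetilde T=0$, its solution is the moment vector of the semicircle law, an interior point of $\mathcal K_{2d}([-3,3])$. So Lemma 2 gives $\widetilde B$, and hence $B$, once $s$ and $\|\widetilde T\|\le\rho/s$ are below a constant depending only on $d$. This is the only place where $\rho$ must be small, so the last assertion follows.

Choose a $p\times n$ matrix $B_0$ with $B_0B_0'=nB$. With independent Haar orthogonal matrices $U_1,V,V_1$ of the appropriate sizes, put
$$W_0=U_1T_1^{1/2}VB_0V_1,\qquad W_1=U_1T_0^{1/2}VB_0V_1 .$$
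Both are bi-invariant, and $\sum_j\lambda_j(W_i)^l=\operatorname{tr}(T_{1-i}VBV')^l$. By (6)–(8), there is $K$ such that $\lambda(W_i)\in\mathcal L(K)$ with probability at least $7/8$. Apply Lemma 4 to the law of $\lambda(W_i)$ restricted to $\mathcal L(K)$. The resulting $Q_i$ dominates $\eta$ times the law of $W_i$ restricted to an event of probability at least $3/4$.

Now $UT_0^{1/2}U_1T_1^{1/2}V$ and $UT_1^{1/2}U_1T_0^{1/2}V$ are both bi-invariant. By transposition their singular values have the same law, so the matrices themselves have the same law. Therefore $UT_0^{1/2}W_0$ and $UT_1^{1/2}W_1$ have a common law. Each of the two laws in the statement dominates $\eta$ times a part of this common law of mass at least $3/4$. Their overlap is thus at least $\eta/2$. □

### 5.2 Proofs of the theorems

*Proof of Theorem 1* Let $\psi$ be a kernel of order $l\le m$. Under (b$_{2m}$), the mean and variance of $\operatorname{ave}\psi$ are the same as under independence. A proportion $O(n^{-j})$ of the pairs of tuples share exactly $j$ indices. By the Cauchy–Schwarz inequality,
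$$\operatorname{Var}(\operatorname{ave}\psi)\le C\sum_{\emptyset\ne J\subset\{1,\dots,l\}}n^{-|J|}\,\|\mathrm E(\psi\mid\mathbf x_J)\|_2^2.\tag{9}$$

Put $\tau_l=p\gamma_l=\mathrm E\Pi_l$. Integrating out the other vectors gives $\mathrm E(\Pi_l\mid\mathbf x_J)=\prod_{j\in J}\mathbf x_j'\Sigma_p^{e_j}\mathbf x_{j^+}$, where $j^+$ is the cyclic successor of $j$ in $J$ and $0\le e_j<l$. If $|J|\ge2$, each factor is a bilinear form in independent Gaussian vectors, so each of its fixed $L^s$ norms is $O(\sqrt p)$. If $|J|=1$, the same holds for the single quadratic form after centering. Since $\tau_l=O(p)$, Hölder's inequality gives
$$\|\mathrm E(\Pi_l-\tau_l\mid\mathbf x_J)\|_4=O(p^{|J|/2}).\tag{10}$$
By (9), $\mathrm E(p\widehat\gamma_l-\tau_l)^2=O(1)$. This proves the first claim.

Next let $\psi=(|\mathbf x_1|^2-\tau_1)(\Pi_m-\tau_m)$. The identity $\mathrm E\{(|\mathbf x|^2-\tau_1)\mathbf x\mathbf x'\}=2\Sigma_p^2$ gives $\mathrm E\psi=2\tau_{m+1}$. We also have $\|\mathrm E(\psi\mid\mathbf x_J)\|_2=O(p^{(|J|+1)/2})$. If $1\in J$, this follows from (10). If $1\notin J$, the same identity shows that the conditional expectation is twice a cyclic product as above. Its norm is $O(p)$ for $|J|=1$ and $O(p^{|J|/2})$ otherwise. Hence $\operatorname{Var}(\operatorname{ave}\psi)=O(p)$. Finally,
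$$2p\widetilde\gamma_{m+1}=\operatorname{ave}\psi-(p\widehat\gamma_1-\tau_1)(p\widehat\gamma_m-\tau_m),$$
and the last product is $O(1)$ in $L^1$. □

*Proof of Theorem 2* We use two measures with matching moments, a device familiar from Lepski et al. (1999). Take $\rho$ from Lemma 5. For some $t\in[a,b]$, the function $f$ is not a polynomial of degree less than $d$ on $I=[a,b]\cap[t(1-\rho),t(1+\rho)]$. Otherwise the polynomials on overlapping intervals would agree, giving $\deg f<d$.

Some $d$-th divided difference of $f$ on $I$ is therefore nonzero. Its normalized positive and negative parts are finitely supported probability measures $\nu_0,\nu_1$ on $I$. They have equal moments of order less than $d$, and $\nu_0(f)\ne\nu_1(f)$.

Let $tT_i$ have $\lfloor\min(p,\Delta)\rfloor$ diagonal entries distributed according to $\nu_i$, up to rounding, and all other diagonal entries equal to $t$. Then (6) holds. Since $\Delta\to\infty$,
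$$p^{-1}|\operatorname{tr}f(tT_0)-\operatorname{tr}f(tT_1)|\asymp\Delta/n .$$
Take the data matrix $\sqrt t\,UT_i^{1/2}W$, with $W\sim Q_i$ from Lemma 5. Given $U$, it satisfies (b$_k$) and (c) with $\Sigma_p=tUT_iU'$ and noise $UW$, and it has the stated invariances. The value $H_p(f)$ does not depend on $U$.

The two mixtures have overlap bounded below. So under one of them, $\widehat H$ misses its target by at least half the separation with probability bounded below. The same then holds for some fixed $U$. □

*Proof of Theorem 3* The upper bounds follow from Theorem 1 and the boundedness of $f$. Theorem 2 with $d=m+1$ and $d=m+2$ gives the lower bounds $n^{-1/2}$ and $1$.

For the lower bound $n^{-1}$, choose $t\in(a,b)$ with $f'(t)\ne0$. Independent samples with $\Sigma_p=tI$ and $\Sigma_p=(t+1/n)I$ have Kullback–Leibler divergence $O(p/n)=O(1)$, so their overlap is bounded below. Their targets differ by order $1/n$.

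If $k_n\to\infty$, Theorem 1 and uniform polynomial approximation give $R_n(f,k_n)\to0$. If $k_n\le2m$ along a subsequence, then $R_n(f,k_n)\ge R_n(f,2m)$ along it. This is bounded below when $f$ is not a polynomial. □

*Proof of Theorem 4* Take $k=2m$ and $d=m+2$, so that $\Delta=n$. Divide $[a,b]$ into $L+1$ cells of equal length $\ell$, where $\ell$ is so small that
$$2c\ell/\kappa\le\rho_0,\qquad\ell/a\le\rho_0\sqrt{c\kappa\ell}.\tag{11}$$
For $1\le j\le L$, let $I_j$ be the union of cells $j$ and $j+1$, with center $t_j$. Let $(\chi_j)$ be a smooth partition of unity on $[a,b]$ with $\chi_j=0$ off $I_j$.

Let $\Phi$ be the $d$-fold primitive of $h_1-h_0$ starting from $a$. Since the moments of order less than $d$ agree, $\Phi,\dots,\Phi^{(d-1)}$ vanish at both $a$ and $b$. Define
$$h_{0j}=h_0\,1_{I_j}\Big/\sum_i1_{I_i},\qquad h_{1j}=h_{0j}+(\chi_j\Phi)^{(d)} .$$
Then $\sum_jh_{ij}=h_i$. On $I_j$ we have $h_{0j}\ge\kappa/2$ and $|(\chi_j\Phi)^{(d)}|\le C\varepsilon$, so $h_{1j}\ge0$ for small $\varepsilon$. Integration by parts shows that $h_{0j}$ and $h_{1j}$ have the same moments of order less than $d$. In particular they have the same mass $\omega_j\in[\kappa\ell,2\ell/\kappa]$.

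Split the coordinates into blocks of sizes $p_j$ with $p_j/p\to\omega_j$. Let $t_jT_{ij}$ be the diagonal matrix of $p_j$ equally spaced quantiles of $h_{ij}/\omega_j$. Its power sums are within $O(1)$ of $p_j$ times the corresponding moments, so (6) holds. The entries of $T_{ij}$ are within $\ell/a$ of $1$. By (11), Lemma 5 applies to block $j$ with limiting ratio $c\omega_j$.

Generate the blocks independently and multiply block $j$ by $\sqrt{t_j}$. Given the rotations, the stacked vectors satisfy (b$_{2m}$) and (c), and their PSD converges to $H_i$. The overlap of the two mixtures is at least the product of the $L$ block overlaps, which is bounded away from zero. □

*Proof of Corollary 1* For (i), choose $\widehat\theta_n$ to minimize, to within $1/n$, the distance from $\boldsymbol\gamma(\theta)$ to $(\widehat\gamma_1,\dots,\widehat\gamma_m,\widetilde\gamma_{m+1})$. By Theorem 1, $\boldsymbol\gamma(\widehat\theta_n)$ converges in probability to the true moment vector. Continuity of the inverse gives consistency.

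For (ii), every parameter has a neighborhood in which all densities lie in a common interval $[\kappa,1/\kappa]$ and are within $\varepsilon$ of each other. If two distinct parameters in it had the same $\boldsymbol\gamma$, a consistent estimator would give a test contradicting Theorem 4. So $\boldsymbol\gamma$ is continuous and locally injective, and invariance of domain gives $q\le m+1$. □
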